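# How Many Perturbation Vectors Does Simultaneous Perturbation Stochastic Approximation Need for Nondifferentiable Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract—** This note concerns projected two-sided simultaneous perturbation stochastic approximation for a convex function of $r\ge3$ variables, with perturbations drawn from a fixed finite set. We measure the limiting error in units of $JD$, where $J$ is the largest radius of a subdifferential and $D$ is the diameter of the feasible box. We take the worst case over the function, the box, the starting point and the observation noise, zero noise included. The least number $N$ of perturbation vectors that guarantees error $\beta$ is shown to satisfy
$$\log N\asymp \log r+r\log(1+\beta^{-2}),$$
with absolute constants, for all $r\ge3$ and $\beta>0$. In particular, no finite set guarantees convergence to a minimizer. The lower bound rests on a geometric result: for any finite set of directions, there is a polytope, quantitatively far from the origin, whose support function is even on those directions.

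**Index Terms—** Convex analysis, Minkowski problem, simultaneous perturbation stochastic approximation (SPSA), subgradient.

## I. INTRODUCTION

Spall's simultaneous perturbation stochastic approximation (SPSA) algorithm [16] estimates a gradient from two measurements taken along a random vector. For a smooth function of $r$ variables, convergence requires little of that vector. The $2^r$ Bernoulli sign vectors can be replaced by $O(r)$ rows of a Hadamard matrix, as in Bhatnagar *et al.* [4].

For nondifferentiable convex functions, the usual guarantees use continuously distributed perturbations, for which the mean step is the gradient of a smoothed function [3], [7], [13]. He, Fu, and Marcus [8] consider perturbations from a finite set. They state that the iterates converge to a minimizer whenever the usual moment condition holds [8, Prop. 2]. That statement needs correction. Let
$$f(x,y,z)=\max\{-2y,\;-x+2y+z,\;x-y-2z\}.$$
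At $(1,1,1)$, $(1,1,-1)$, $(1,-1,1)$ and $(1,-1,-1)$, the three linear forms take the values $(-2,2,-2)$, $(-2,0,2)$, $(2,-2,0)$ and $(2,-4,4)$. Hence $f(c\Delta)=f(-c\Delta)$ for every sign vector $\Delta$ and every $c>0$. With exact observations, Bernoulli SPSA started at the origin never moves, although $f(9,1,5)=-2<f(0)$. The difficulty is that the subgradient supplied by [8, Lemma 1] depends on the current perturbation, so the direction noise in [8, Lemma 2] need not be centered.

A finite set can therefore leave a residual error, and its size, which plays no role in [8], may matter. We ask how many vectors are needed to keep this error below a given level.

To state the problem precisely, let $f$ be convex on $\mathbb R^r$, and let $f^*$ be its minimum over a hyperrectangle $H$ of diameter $D$. The algorithm is
$$\theta_{k+1}=\Pi_H(\theta_k-\alpha_kY_k),\qquad 
Y_k=[\Delta_k^{-1}]\,\frac{f(\theta_k+c_k\Delta_k)-f(\theta_k-c_k\Delta_k)+\nu_k}{2c_k}.\tag{1}$$
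Here $\Pi_H$ is the Euclidean projection, $\Delta_k$ lies in a finite set $U$, $[\Delta_k^{-1}]$ is its componentwise reciprocal, and $\nu_k$ is the difference of the two observation errors. The size of the largest kink of $f$ is
$$J=\sup_{\theta\in H}\operatorname{rad}\partial f(\theta),$$
where $\operatorname{rad}$ denotes the radius of the smallest enclosing ball. It vanishes for differentiable $f$ and never exceeds a Lipschitz constant of $f$.

We say that $U$ *has accuracy* $\beta$ if the gains and the sampling rule can be chosen so that
$$\limsup_{k\to\infty}f(\theta_k)-f^*\le\beta JD\quad\text{w.p. 1}\tag{2}$$
for every $f$, $H$, starting point and noise sequence. All of these are subject to the standard conditions A.1)–A.4) of Section III, which allow $\nu_k=0$. Let $N_r(\beta)$ be the least size of such a set. Our main result, Proposition 2, is that
$$\log N_r(\beta)\asymp\log r+r\log(1+\beta^{-2})\qquad(r\ge3,\ \beta>0),\tag{3}$$
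where $\asymp$ means equality up to absolute constant factors.

The proof also shows that the Bernoulli set has accuracy 2 in every dimension. For $r^2\le N\le2^r$, the best accuracy with $N$ vectors is of order $\sqrt{r/\log N}$. Thus the Bernoulli set cannot be replaced by any subexponential set without an unbounded loss.

The closest earlier result on the geometric side is that of Khan and Yuan [11]. They obtain a subgradient in two variables from the four coordinate directional derivatives, and they show that the coordinate directions do not suffice in three variables. Audet and Hare [1] reconstruct certain polyhedral subdifferentials from adaptively chosen directions. We treat arbitrary fixed directions, however they are clustered, with bounds uniform in the dimension. The restriction to fixed directions matters, since unrestricted derivative-free convex minimization has polynomial complexity [7], [10].

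Several tools are borrowed. We use the classical variational method for Minkowski problems (see [15], and [9] for Gaussian measure), Stein's averaging argument [17], and the averaging of slices that defines fiber polytopes [5]. The scale $\sqrt{r/\log N}$ is familiar from polytopes with few faces [2]. The use of a Moreau envelope as a Lyapunov function follows [6].

## II. SUBGRADIENTS AND THE MEAN OF THE SPSA STEP

Throughout, $|\cdot|$ is the Euclidean norm, $B(b,\rho)$ is a closed ball, $B=B(0,1)$, and logarithms are natural. The center of the smallest ball containing a compact convex set belongs to that set.

Given a convex function $\phi$ on $\mathbb R^r$ and a finitely supported random vector $\Delta\in[-1,1]^r$ with nonzero components, put
$$g(\phi)=E\Big[[\Delta^{-1}]\frac{\phi(\Delta)-\phi(-\Delta)}2\Big],\qquad 
\Gamma(\phi)=\operatorname{conv}\bigcup_{z\in[-1,1]^r}\partial\phi(z).$$
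The set $\Gamma(\phi)$ is compact [14, Th. 24.7]. We say that the law of $\Delta$ has *bias at most* $\beta$ if
$$\operatorname{dist}(g(\phi),\Gamma(\phi))\le\beta\operatorname{rad}\Gamma(\phi)\quad\text{for every convex }\phi.\tag{4}$$
Applied to linear functions, (4) gives $E\big[[\Delta^{-1}]\Delta^T\big]=I$.

*Lemma 1:*

a) If the components of $\Delta$ are independent and uniform on $\{\pm1,\pm2^{-1},\dots,\pm2^{1-n}\}$, the bias is at most $2/\sqrt n$.

b) For every power of two $M\ge1$, some law on at most $M2^{\lceil r/M\rceil}$ sign vectors has bias at most $3\sqrt M$.

*Proof:* Let $B(b,\rho)$ be the smallest ball containing $\Gamma(\phi)$.

a) Choose $\xi(z)\in\partial\phi(z)$ at each support point. By symmetry, $g_i(\phi)=E[\phi(\Delta)/\Delta_i]$. Fix all components except the $i$th, and write $\psi(t)$ and $\xi_i(t)$ for $\phi$ and $\xi_i$ as functions of that component. Put $s(t)=(\psi(t)-\psi(0))/t$. Since $E[1/\Delta_i]=0$, the conditional mean of $\phi(\Delta)/\Delta_i$ is $Es(\Delta_i)$.

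For $0<|t|\le1$, the slopes $s(t)$ lie in the interval $[\xi_i(-1),\xi_i(1)]$, whose length we call $\ell$. At a support point $0<t\le1/2$, convexity gives
$$0\le\xi_i(t)-s(t)\le\frac{\psi(2t)-\psi(t)}t-s(t)=2\big(s(2t)-s(t)\big).$$
Summing these inequalities and adding $\xi_i(1)-s(1)\ge0$, we find that the sum of $\xi_i-s$ over the positive support points lies in $[0,2\ell]$. By reflection, the sum over the negative ones lies in $[-2\ell,0]$.

The conditional mean of $\xi_i-s$ is therefore at most $\ell/n$ in absolute value. Moreover, $\ell/n$ is the conditional mean of $2\xi_i\chi_i$, where $\chi_i=\Delta_i1\{|\Delta_i|=1\}$ has mean zero and variance $1/n$. Removing the conditioning,
$$|g_i(\phi)-E\xi_i(\Delta)|\le2E[(\xi_i-b_i)\chi_i]\le\frac2{\sqrt n}\big(E(\xi_i-b_i)^2\big)^{1/2}.$$
Square and sum over $i$. Since $E\xi(\Delta)\in\Gamma(\phi)$ and $|\xi-b|\le\rho$, (4) follows.

b) Put $m=\lceil r/M\rceil$. We may assume $r=mM$, by adding variables on which $\phi$ does not depend and deleting those components of $\Delta$ afterward. Let $q_1,\dots,q_M$ be the rows of a Hadamard matrix of order $M$, and define
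$$R_iz=M^{-1/2}(z_1q_i,\dots,z_mq_i),\qquad z\in\mathbb R^m.$$
These maps are isometries whose ranges are mutually orthogonal and span $\mathbb R^r$. Let $\Delta=\sqrt M R_iZ$, where $i$ is uniform on $\{1,\dots,M\}$ and $Z$ is independent and uniform on $\{\pm1\}^m$. This is a sign vector, so $[\Delta^{-1}]=\Delta$.

With $\psi_i(z)=M^{-1/2}\phi(\sqrt MR_iz)$, we have
$$g(\phi)=\sum_iR_i\,E[Z\psi_i(Z)],\qquad\Gamma(\psi_i)\subset B(R_i^Tb,\rho).$$
Part a) with $n=1$ gives $|E[Z\psi_i(Z)]-R_i^Tb|\le3\rho$. By orthogonality, $|g(\phi)-b|^2\le9M\rho^2$. Finally, $b\in\Gamma(\phi)$. ∎

## III. THE CONSTRAINED ALGORITHM WITH A PERSISTENT BIAS

Let $\mathcal F_k$ be the history before $\Delta_k$ is drawn. We use the following conditions. The gain and noise conditions are the classical ones of [16], and A.3) is the perturbation condition of [8].

- **A.1)** The gains are positive and deterministic, $\sum\alpha_k=\infty$, $c_k\to0$, and $\sum\alpha_k^2/c_k^2<\infty$.
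- **A.2)** $f$ is finite and convex on $\mathbb R^r$, and $H$ is a product of nondegenerate compact intervals containing the starting point.
- **A.3)** $\Delta_k$ lies in a finite set $U$ of vectors with nonzero components, and $E\big[[\Delta_k^{-1}]\Delta_k^T\mid\mathcal F_k\big]=I$.
- **A.4)** $E[\nu_k\mid\mathcal F_k,\Delta_k]=0$ and $E[\nu_k^2\mid\mathcal F_k,\Delta_k]\le\sigma^2$ for some $\sigma<\infty$.

*Proposition 1:* Assume A.1)–A.4). Suppose each $\Delta_k$ is independent of $\mathcal F_k$, with a common law of bias at most $\beta$. Then (2) holds.

*Proof:* The proof is given in Appendix A. ∎

## IV. CONVEX FUNCTIONS WITH VANISHING SYMMETRIC DIFFERENCES

For a compact convex set $K$, let $h_K(\theta)=\max_{x\in K}\langle x,\theta\rangle$. All subgradients of $h_K$ lie in $K$. If $0\notin K$, the minimum of $h_K$ on the unit sphere is $-\operatorname{dist}(0,K)$.

Fix $r\ge3$, $N\ge3$, and pairwise nonparallel unit vectors $u_1,\dots,u_N$. Call $K$ *balanced* if $h_K(u_j)=h_K(-u_j)$ for all $j$. We construct balanced polytopes that avoid the origin.

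For $t\in[0,\infty)^N$, write
$$P(t)=\{x:|\langle x,u_j\rangle|\le t_j\ \text{for all }j\},\qquad F_j(t)=\{x\in P(t):\langle x,u_j\rangle=t_j\}.$$
A compact convex subset of $P(t)$ that meets all the faces $\pm F_j(t)$ is balanced. The first step is to make all these faces large at once, with no assumption on the spacing of the $u_j$.

*Lemma 2:* Let $\mu$ be the standard Gaussian measure or the uniform probability measure on $B$, with density $\varphi$. Suppose $\mu(P(\tau,\dots,\tau))\ge1/2$. Then there is $t\in(0,\infty)^N$ such that
$$\int_{F_j(t)}\varphi\;d\mathrm{vol}_{r-1}\ge\frac1{8N\tau}\qquad\text{for all }j.$$

*Proof:* The function $\mu(P(t))-\sum_jt_j/(4N\tau)$ is continuous on $[0,\infty)^N$ and tends to $-\infty$ at infinity. It therefore has a maximizer $t$. The maximum is at least $1/4$, so every $t_j$ is positive.

Fix $j$, and let $m(s)$ be the integral of $\varphi$ over $P(t)\cap\{\langle x,u_j\rangle=s\}$. The function $m$ is even. It is upper semicontinuous by the reverse Fatou lemma, because $\varphi1_{P(t)}$ is upper semicontinuous. Replacing $t_j$ by $t_j-\epsilon$ cannot increase the objective, so
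$$2\int_{t_j-\epsilon}^{t_j}m(s)\,ds\ge\frac{\epsilon}{4N\tau}.$$
Divide by $2\epsilon$ and let $\epsilon\downarrow0$. ∎

When $\log N$ is small compared with $r$, concentration of measure places all the faces near a single distant point.

*Lemma 3:* There are a vector $b$ with $|b|\ge\sqrt r/2$ and a balanced polytope $K\subset B(b,7\sqrt{\log N})$.

*Proof:* A standard normal variable $Z$ satisfies $\Pr(|Z|>s)\le e^{-s^2/2}$. Thus Lemma 2 applies to Gaussian measure with $\tau=\sqrt{2\log(2N)}$. Write $F_j=t_ju_j+A_j$ with $A_j\subset u_j^\perp$, and let $\gamma$ denote standard Gaussian measure on that hyperplane. Then
$$e^{-t_j^2/2}\gamma(A_j)\ge\frac{\sqrt{2\pi}}{8N\tau}\ge N^{-3}.$$
Hence $t_j\le\sqrt{6\log N}$ and $\gamma(A_j)\ge N^{-3}$.

We use the inequality $E\exp(\operatorname{dist}(G,A)^2/4)\le1/\Pr(G\in A)$, valid for a standard Gaussian vector $G$ and a Borel set $A$ [12]. Let $b$ be standard Gaussian in $\mathbb R^r$, with projection $b^{(j)}$ on $u_j^\perp$. Each of the $3N$ events
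$$\operatorname{dist}(\pm b^{(j)},A_j)^2>24\log N,\qquad|\langle b,u_j\rangle|>\sqrt{6\log N}$$
has probability at most $N^{-3}$. Their union has probability at most $1/3$. Chernoff's bound also gives
$$\Pr(|b|^2<r/4)\le(e^{3/4}/4)^{r/2}<1/2.$$

Choose $b$ outside all these events. For each $j$ and each sign,
$$\operatorname{dist}(b,\pm F_j)^2\le24\log N+(2\sqrt{6\log N})^2=48\log N.$$
Let $K$ be the convex hull of the points of the $2N$ faces nearest to $b$. ∎

For larger $N$, the ball in Lemma 3 may contain the origin. We then place $K$ in a hyperplane that misses the origin.

*Lemma 4:* There is a balanced polytope $K\subset B$ with
$$\operatorname{dist}(0,K)\ge10^{-6}N^{-6/(r-2)}.$$

*Proof:* Put $d=r-2$, and let $\omega_n$ be the volume of the $n$-dimensional unit ball. Apply Lemma 2 to the uniform measure with $\tau=1$. Set $Q=P(t)\cap B$ and $E_j=F_j(t)\cap B$, so that $\mathrm{vol}_{r-1}(E_j)\ge\omega_r/(8N)$.

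*Step 1: Symmetric parts of the faces.* Integration within the hyperplane of $E_j$ gives
$$\int_{E_j}\mathrm{vol}_{r-1}\big(E_j\cap(2z-E_j)\big)\,dz=2^{1-r}\mathrm{vol}_{r-1}(E_j)^2.$$
Hence there is $z_j\in E_j$ such that $S_j=(E_j-z_j)\cap(z_j-E_j)$ has volume at least $2^{1-r}\mathrm{vol}_{r-1}(E_j)$. The set $S_j$ is convex and symmetric, it lies in $B\cap u_j^\perp$, and $z_j+S_j\subset E_j$.

For $i\ne j$, let $T_{ij}=S_j\cap u_i^\perp$. By Brunn's theorem, a central section of a symmetric convex body is largest among the parallel sections. Since $S_j$ has width at most 2 and $\omega_r=2\pi\omega_d/r$,
$$\mathrm{vol}_d(T_{ij})\ge\frac{2\pi}{r2^{r+3}}\,\frac{\omega_d}N\ge\frac{\omega_d}{32^dN}.\tag{5}$$

*Step 2: A direction in which all the $T_{ij}$ are wide.* The Blaschke–Santaló inequality states that $\mathrm{vol}_d(T)\,\mathrm{vol}_d(T^\circ)\le\omega_d^2$ for a symmetric $d$-dimensional convex body $T$ and its polar $T^\circ$ [15].

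Let $G$ be standard Gaussian in $\mathbb R^r$. We have $h_{T_{ij}}(G)\le s$ exactly when the projection of $G$ on the span of $T_{ij}$ lies in $sT_{ij}^\circ$, the polar being taken in that span. By (5) and $\omega_d\le(2\pi e/d)^{d/2}$,
$$\Pr\big(h_{T_{ij}}(G)\le s\big)\le(2\pi)^{-d/2}s^d\,32^dN\omega_d\le N\big(32s\sqrt{e/d}\big)^d.$$
Take $s=\sqrt{d/e}\,N^{-3/d}/64$. The sum of these probabilities over $i\ne j$ is less than $1/2$, while $\Pr(|G|^2>2r)\le1/2$. Fix $G$ outside all these events, and put $v=G/|G|$. Since $2r\le6d$,
$$h_{T_{ij}}(v)\ge\frac{N^{-3/d}}{64\sqrt{6e}}\ge\eta:=\frac{N^{-3/d}}{260}.$$

Choose $y_{ij}\in T_{ij}$ with $\langle y_{ij},v\rangle=\eta$. For each $j$, let $a_j$ be one of the $y_{ij}$, and put $y_{jj}=a_j$. For all $i,j$, the vector $w_{ij}=(a_j-y_{ij})/4$ satisfies
$$\langle w_{ij},v\rangle=0,\qquad\langle w_{ij},u_i\rangle=\tfrac14\langle a_j,u_i\rangle,\qquad z_j+\lambda a_j\pm w_{ij}\in E_j\quad(|\lambda|\le\tfrac12).\tag{6}$$

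*Step 3: Averaging the slices.* Let $m=h_Q(v)\in(0,1]$ and $Q_s=\{x\in Q:\langle x,v\rangle=s\}$. Define
$$\bar t_i=\frac1{2m}\int_{-m}^mh_{Q_s}(u_i)\,ds.$$
Since $Q_{-s}=-Q_s$, this number is unchanged if $u_i$ is replaced by $-u_i$.

Fix $j$. We select a maximizer $x(s)$ of $\langle\cdot,u_j\rangle$ on each $Q_s$. On the interval
$$I_j=\{\langle z_j,v\rangle+\lambda\eta:|\lambda|\le1/2\},$$
take $x(s)=z_j+\lambda a_j$. This is a maximizer because it lies in $E_j$. Elsewhere take the maximizer of least norm, which is measurable in $s$.

For every $i$ and $s$ we have $h_{Q_s}(\pm u_i)\ge\pm\langle x(s),u_i\rangle$. For $s\in I_j$, both points $x(s)\pm w_{ij}$ lie in $Q_s$ by (6), so this inequality holds with slack at least $|\langle a_j,u_i\rangle|/4$. The interval $I_j$ has length $\eta$. Therefore the average $\bar x_j=(2m)^{-1}\int_{-m}^m x(s)\,ds$, which lies in $B\cap v^\perp$, satisfies
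$$\langle\bar x_j,u_j\rangle=\bar t_j,\qquad|\langle\bar x_j,u_i\rangle|+\frac\eta8|\langle a_j,u_i\rangle|\le\bar t_i\quad\text{for all }i.$$

Since $\langle a_j,u_j\rangle=0$, it follows that
$$\pm\bar x_j+\frac\eta8a_j\in\pm F_j(\bar t).$$
The convex hull of these $2N$ points is thus balanced. Each point has norm at most $9/8$ and inner product $\eta^2/8$ with $v$. Scaling the hull by $8/9$ gives $K\subset B$ with $\operatorname{dist}(0,K)\ge\eta^2/9\ge10^{-6}N^{-6/d}$. ∎

## V. ACCURACY OF THE SPSA ALGORITHM

We now combine the preceding results. Put
$$\kappa(N,r)=\max\Big\{\frac1{14}\sqrt{\frac r{\log N}}-1,\;\;10^{-6}N^{-6/(r-2)}\Big\}.$$

*Proposition 2:* Let $r\ge3$.

a) Let $U$ consist of at most $N$ vectors with nonzero components, where $N\ge3$, and let $0\le\beta<\kappa(N,r)$. Then there are a polytope $K$ and a hyperrectangle $H$ with a vertex at the origin such that $f=h_K$ satisfies
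$$f(cu)=f(-cu)\quad(u\in U,\ c>0),\qquad f(0)-f^*>\beta JD.$$
With exact observations and starting point $0$, (2) therefore fails for all gains and all rules for choosing $\Delta_k\in U$.

b) There are absolute constants $C_1,C_2>0$ such that, for all $\beta>0$,
$$C_1\le\frac{\log N_r(\beta)}{\log r+r\log(1+\beta^{-2})}\le C_2.$$
The upper bound is attained by independent, identically distributed perturbations, with any gains satisfying A.1).

*Proof:* a) Choose $N$ pairwise nonparallel unit vectors such that every element of $U$ is a multiple of one of them. Lemma 3 or Lemma 4 gives a balanced polytope $K$, contained in a ball of some radius $\rho>0$, with $\operatorname{dist}(0,K)\ge\kappa(N,r)\rho$.

By continuity, there is a unit vector $v$ with nonzero components and $h_K(v)<-\beta\rho$. Let $H$ be the hyperrectangle with opposite vertices $0$ and $v$. Then $D=1$, $J\le\rho$, $f(0)=0$ and $f^*<-\beta\rho$. The symmetric differences at the origin vanish because $K$ is balanced, so (1) never moves.

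b) Suppose $U$ has $N$ elements and accuracy $\beta$. Condition A.3) forces $U$ to span $\mathbb R^r$, so $N\ge r$. Part a) gives $\beta\ge\kappa(N,r)$. Thus
$$\log N\ge\max\Big\{\log r,\;\frac r{196(1+\beta)^2},\;\frac{r-2}6\log\frac{10^{-6}}\beta\Big\}.\tag{7}$$
For $\beta\ge10^{-12}$, the second term is at least an absolute multiple of $r\beta^{-2}$, and $\beta^{-2}\ge\log(1+\beta^{-2})$. For $\beta<10^{-12}$, the third term is at least $(r/36)\log(1/\beta)\ge(r/108)\log(1+\beta^{-2})$. This proves the lower bound.

For the upper bound we use Proposition 1. If $\beta<3$, apply Lemma 1a) with $n=\lceil4\beta^{-2}\rceil$. Then
$$\log N_r(\beta)\le r\log(2+8\beta^{-2}).$$
If $\beta\ge3$, apply Lemma 1b), with $M$ the largest power of two not exceeding $\min\{\beta^2/9,r\}$. Then
$$\log N_r(\beta)\le\log r+(18r\beta^{-2}+3)\log2.$$
In its range of $\beta$, each bound is at most an absolute multiple of $\log r+r\log(1+\beta^{-2})$. ∎

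*Corollary 1:* Let $r\ge3$.

a) For $r^2\le N\le2^r$, the infimum of the accuracies of sets of at most $N$ vectors is $\asymp\sqrt{r/\log N}$. Sign vectors attain this order.

b) Let $0<\epsilon\le1/2$. Restrict $f$ to be $L$-Lipschitz, and replace $\beta JD$ in (2) by $\epsilon LD$. The least admissible size $N$ then satisfies $\log N\asymp r\log(1/\epsilon)$.

c) Consider any deterministic rule that computes a vector from the directional derivatives $f'(0;\pm u)$ along $N\ge3$ fixed directions. For some piecewise linear convex $f$, its output lies outside $\partial f(0)$, at distance at least $\kappa(N,r)\operatorname{rad}\partial f(0)$.

*Proof:* a) In this range the second term of $\kappa$ is at least $10^{-6}2^{-18}$, so $\kappa$ is at least an absolute multiple of $\sqrt{r/\log N}$. Conversely, the range is nonempty only for $r\ge4$, so $m=\lfloor\frac12\log_2N\rfloor\ge2$. Let $M$ be the least power of two with $M\ge r/m$. Then $M\le2r/m\le\sqrt N$ and $2^{\lceil r/M\rceil}\le\sqrt N$. Apply Lemma 1b) and Proposition 1.

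b) The upper bound follows from Proposition 2b), since $J\le L$. For the lower bound, repeat the proof of Proposition 2a). Lemma 4 gives $\epsilon\ge10^{-6}N^{-6/(r-2)}$. Lemma 3, with $\rho=7\sqrt{\log N}$, gives $\epsilon\ge(|b|-\rho)/(|b|+\rho)$. Hence $|b|\le3\rho$ and $\log N\ge r/1764$. Use the first estimate for $\epsilon<10^{-12}$ and the second otherwise.

c) Take $K$ as in the proof of Proposition 2a). The functions $h_K$ and $h_{-K}$ supply the same data. Their subdifferentials at the origin are $K$ and $-K$, which are at distance $2\operatorname{dist}(0,K)$ from each other. ∎

Proposition 2a) uses exact observations and one starting point. Our last result shows that, for the customary gains, a slight tilt turns that point into a trap that tolerates noise. It covers the exponents $(p,q)=(1,1/6)$ and $(0.602,0.101)$.

*Proposition 3:* Let $U,\beta,K,H$ be as in Proposition 2a), and let $e\in\{\pm1\}^r$ point from the origin into $H$. Put $f(\theta)=h_K(\theta)+\eta\langle e,\theta\rangle$, with $\eta>0$ small enough that $f(0)-f^*>\beta JD$. Assume A.3), and suppose that
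$$E[\exp(s\nu_k)\mid\mathcal F_k,\Delta_k]\le\exp(\sigma^2s^2/2)\quad\text{for all real }s.$$
Let $\alpha_k=ak^{-p}$ and $c_k=ck^{-q}$, with $a,c>0$ and $0<3q<p\le1$.

Then there is $\delta>0$ with the following property. If (1) is started at time $k_0$ from a point of $H$ with $\|\theta_{k_0}\|_\infty\le\delta c_{k_0}/2$, the probability that $\theta_k\to0$ tends to one as $k_0\to\infty$.

*Proof:* The proof is given in Appendix B. ∎

## VI. CONCLUSION

For $r\ge3$, we have determined up to an absolute factor the logarithm of the number of perturbation vectors that SPSA needs for a prescribed worst-case error on convex functions. Bernoulli perturbations give a limiting error of at most $2JD$ in every dimension, and any dimension-free guarantee of this kind requires exponentially many vectors.

The constants have not been optimized. In particular, for fixed $r$ the bounds place $N_r(\beta)$ between multiples of $\beta^{-(r-2)/6}$ and $\beta^{-2r}$ as $\beta\to0$, and they do not identify the exact exponent. The lower bound is a worst case over the noise. For a prescribed nonzero noise, we have proved failure only under the conditions of Proposition 3.

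## APPENDIX

### A. Proof of Proposition 1

Let $L$ be a Lipschitz constant of $f$ on a bounded open set containing $H+[-c_k,c_k]^r$ for all $k$. Apply (4) to $\phi(z)=f(\theta_k+c_kz)/c_k$. Then $g_k=E[Y_k\mid\mathcal F_k]$ lies within $\beta\operatorname{rad}\Gamma_k$ of
$$\Gamma_k=\operatorname{conv}\,\partial f\big(\theta_k+[-c_k,c_k]^r\big).$$
Upper semicontinuity of $\partial f$ [14, Cor. 24.5.1] and compactness of $H$ give $\operatorname{rad}\Gamma_k\le J+o(1)$, uniformly in $\theta_k\in H$. Every $\xi\in\Gamma_k$ satisfies
$$\langle\xi,\theta_k-x\rangle\ge f(\theta_k)-f(x)-2Lc_k\sqrt r.$$
Consequently, there are constants $\delta_k\to0$ such that
$$\langle g_k,\theta_k-x\rangle\ge f(\theta_k)-f(x)-\beta J|\theta_k-x|-\delta_k\qquad(x\in H).\tag{8}$$

Fix $\lambda>0$, and define
$$V_k=\min_{x\in H}\Big\{f(x)-f^*+\frac{|\theta_k-x|^2}{2\lambda}\Big\}\ge0.$$
Let $x_k$ be the minimizer, and put $w_k=(\theta_k-x_k)/\lambda$. Optimality gives $f(x)\ge f(x_k)+\langle w_k,x-x_k\rangle$ on $H$. Taking first $x=\theta_k$, and then a minimizer of $f$ on $H$, yields
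$$f(\theta_k)-f(x_k)\ge\lambda|w_k|^2,\qquad V_k\le D|w_k|.\tag{9}$$
The first inequality implies $|w_k|\le L$, and hence $f(\theta_k)-f^*\le V_k+\lambda L^2$.

Use $x_k$ as a candidate in the definition of $V_{k+1}$. Since $\Pi_H$ is nonexpansive, (8) and (9) give
$$V_{k+1}\le V_k-\alpha_k\big(|w_k|^2-\beta J|w_k|-\delta_k/\lambda\big)+\zeta_k,\tag{10}$$
where
$$\zeta_k=-\alpha_k\langle w_k,Y_k-g_k\rangle+\frac{\alpha_k^2|Y_k|^2}{2\lambda}.$$
By A.4), $E|Y_k|^2=O(c_k^{-2})$. Thus A.1) and the martingale convergence theorem show that $\sum\zeta_k$ converges w.p. 1. We work on that event.

Fix $\epsilon>0$, and put $\ell=(\beta J+\epsilon)D$. If $V_k\ge\ell$, then $|w_k|\ge\beta J+\epsilon$ by (9). For large $k$, (10) then gives
$$V_{k+1}\le V_k-\alpha_k\epsilon^2/2+\zeta_k.$$
Since $\sum\alpha_k=\infty$, we have $V_k<\ell$ infinitely often. In all cases, (10) gives $V_{k+1}\le V_k+o(1)$. If $j$ is the last index before $n$ with $V_j<\ell$, then $j\to\infty$ with $n$, and
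$$V_n\le V_{j+1}+\sum_{k=j+1}^{n-1}\zeta_k\le\ell+o(1).$$
Hence $\limsup f(\theta_k)-f^*\le(\beta J+\epsilon)D+\lambda L^2$. Let $\epsilon$ and $\lambda$ tend to zero along sequences. ∎

### B. Proof of Proposition 3

Reflection of coordinates preserves A.3), so assume $e=(1,\dots,1)$. Let $L$ be a Lipschitz constant of $h_K$. If $\|\theta_k\|_\infty\le\delta c_k$, the balance of $K$ gives
$$\frac{|h_K(\theta_k+c_k\Delta_k)-h_K(\theta_k-c_k\Delta_k)|}{2c_k}\le L\delta\sqrt r.$$
By A.3), the linear term contributes $\eta$ to each component of $g_k=E[Y_k\mid\mathcal F_k]$. Since $U$ is finite, we can fix $\delta>0$ so that
$$\|\theta_k\|_\infty\le\delta c_k\quad\Longrightarrow\quad g_{k,i}\ge\eta/2\ \text{ for all }i.\tag{11}$$

The noiseless part of $Y_k$ is bounded. Hoeffding's lemma and the noise assumption therefore give a constant $C>0$ such that
$$E\big[\exp\big(s(g_{k,i}-Y_{k,i})\big)\mid\mathcal F_k\big]\le\exp(Cs^2/c_k^2).$$
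Put $X_{k,i}=\alpha_k(g_{k,i}-Y_{k,i}-\eta/4)$ and $\lambda_j=\eta c_j^2/(4C\alpha_j)$. Since $\lambda_j$ is increasing, $\exp(\lambda_j\sum_{k=j}^{n-1}X_{k,i})$ is a supermartingale in $n\ge j$. The maximal inequality yields
$$\Pr\Big(\sup_{n\ge j}\sum_{k=j}^{n-1}X_{k,i}>\delta c_j/2\Big)\le\exp(-\lambda_j\delta c_j/2).$$
These bounds are summable, because $\lambda_jc_j$ is a positive multiple of $j^{p-3q}$. With probability tending to one as $k_0\to\infty$, none of these events occurs for any $j\ge k_0$ or any $i$. We work on that event, and take $k_0$ so large that $\delta(c_k-c_{k+1})\le\eta\alpha_k/4$ for all $k\ge k_0$.

Suppose $\|\theta_k\|_\infty\le\delta c_k$ for $k_0\le k<n$. The projection acts componentwise, so (11) gives, for these $k$,
$$0\le\theta_{k+1,i}\le\max\{0,\ \theta_{k,i}+X_{k,i}-\eta\alpha_k/4\}.$$
Iterating this inequality, we find $j\in[k_0,n]$ such that
$$\theta_{n,i}\le\frac{\delta c_j}2+\sum_{k=j}^{n-1}\Big(X_{k,i}-\frac{\eta\alpha_k}4\Big)\le\delta c_j-\frac\eta4\sum_{k=j}^{n-1}\alpha_k\le\delta c_n.$$
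By induction, $\|\theta_n\|_\infty\le\delta c_n$ for all $n\ge k_0$. Hence $\theta_n\to0$. ∎
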